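# A Short Proof of the Bias and Variance Expansions for the Gamma Kernel Distribution Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we give a short proof of the bias and variance expansions of Mansouri, Sayyid Al-Farttosi, Mombeini and Chinipardaz for the gamma kernel estimator of a distribution function on the half-line with two bounded continuous derivatives. Both expansions follow from one classical integration by parts formula for the gamma density. They hold for any smoothing parameter tending to zero and any design point that stays bounded. The interior and boundary variance formulas are two limits of a single explicit inequality, which is valid for every sample size, design point and smoothing parameter. The proof uses no series, and no formula for the second moment of the minimum of two gamma variables.

**Keywords:** Gamma kernel; Cumulative distribution; Boundary problem; Stein's identity.

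## Introduction

Let $X_1,\dots,X_n$ be i.i.d. positive random variables with cumulative distribution function (CDF) $F$ and density $f$. The empirical distribution function $F_n(x)=n^{-1}\sum_{i=1}^n I(X_i\le x)$ is unbiased and has variance $n^{-1}F(x)(1-F(x))$, but it is a step function. Smoothing it with a symmetric kernel [1, 2] creates extra bias near the origin. This can be corrected by boundary kernels [3], or avoided by using kernels supported on $[0,\infty)$. Such kernels were applied to densities in [4] and to distribution functions in [5].

The gamma kernel estimator of $F$ was studied by Lafaye de Micheaux and Ouimet [6] and by Mansouri et al. [7]. Lemma 4.1 of [6] gives its bias and variance at a fixed point $x>0$. Theorem 1 of [7] also gives the variance in the boundary region, where $x$ is of the order of the smoothing parameter $b$. Both proofs reduce the variance to an expectation under the law of the minimum of two independent gamma variables. They then compute the first two moments of that law in closed form and expand each of them. In [7] this takes a Poisson sum for the gamma tail, two recursions for weighted sums of gamma functions, and an estimate from [4]. The Poisson sum is available only when $x/b$ is an integer.

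In this paper, Theorem 1 of [7] is proved without those calculations. The density of the minimum is at most twice the kernel, so its second moment need not be computed. Its first moment takes one line by Stein's identity for the gamma law. The same identity gives an exact formula for the bias, so no tail estimate and no moment of the kernel beyond the second is needed. The interior and boundary regions are separated only in the last step. The argument covers all real $x/b>0$, and it sharpens the boundary remainder $O(n^{-1}b)$ displayed in [7] to $o(n^{-1}b)$.

The tools are classical. The reduction (6) below is the starting point of [6, 7]. The gamma form of Stein's identity is found in Diaconis and Zabell [8]. Equation (8) amounts to the known value of Gini's mean difference for the gamma law, written as a covariance [9]. The role of this mean difference in the variance is visible in [6], and Stein-type identities have been used to compute Gini coefficients in [10]. Our contribution is the shorter argument and the uniform inequality it yields.

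Section 2 contains the theorem and its proof, followed by the limit theorems. Section 3 checks the formulas on an exact example. Stein's identity is proved in the Appendix. We work under the assumptions of [7]:

**Assumption 1:** $F(0)=0$, and $F$ is twice continuously differentiable on $(0,\infty)$ with $A=\sup f<\infty$ and $L=\sup|f'|<\infty$.

**Assumption 2:** $b=b_n>0$ and $b\to0$ as $n\to\infty$.

## Asymptotic properties of the gamma kernel estimator

For $x,b,t>0$, put

$$k_G(t;x,b)=\frac{t^{x/b}e^{-t/b}}{b^{x/b+1}\Gamma(x/b+1)},\qquad \bar K_G(t;x,b)=\int_t^\infty k_G(u;x,b)\,du .$$

The estimator is

$$\hat F_G(x)=n^{-1}\sum_{i=1}^n\bar K_G(X_i;x,b).\tag{1}$$

For real $k\ge0$, let $C_k=\dfrac{\Gamma(2k+1)}{2^{2k+1}\Gamma^2(k+1)}$.

**Theorem 1.** *Let Assumptions 1-2 hold, and let $x>0$ be fixed or vary with $n$ in a bounded set. Then*

$$\operatorname{bias}\big(\hat F_G(x)\big)=b\Big(f(x)+\tfrac12xf'(x)\Big)+o(b),\tag{2}$$

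$$n\operatorname{var}\big(\hat F_G(x)\big)=\begin{cases}F(x)(1-F(x))-\sqrt{xb/\pi}\,f(x)+O(b)&\text{if }x/b\to\infty,\\[4pt] F(x)(1-F(x))+bf(x)\big(1-C_k(1+2k)\big)+o(b)&\text{if }x/b\to k\in[0,\infty).\end{cases}\tag{3}$$

*Moreover, under Assumption 1 alone, for all $n\ge1$ and $x,b>0$, with $r=x/b$,*

$$\Big|\,n\operatorname{var}\big(\hat F_G(x)\big)-F(x)(1-F(x))-bf(x)\big(1-C_r(1+2r)\big)\Big|\le(3L+2A^2)\,b(x+b).\tag{4}$$

**Proof:** Write $p=k_G(\cdot\,;x,b)$, $\bar K=\bar K_G(\cdot\,;x,b)$ and $\mu=x+b$. A variable $T$ with density $p$ has mean $\mu$ and variance $b\mu$, so $E(T-x)^2=b\mu+b^2\le2b\mu$. Integration by parts (Lemma 1 in the Appendix) gives

$$E\big[(T-\mu)\varphi(T)\big]=b\,E\big[T\varphi'(T)\big]\tag{5}$$

whenever $\varphi$ and $\varphi'$ are bounded and continuous on $(0,\infty)$.

The estimator is an average of $n$ independent copies of $Y=\bar K(X_1)$. Since $Y=\int_{X_1}^\infty p$ and $Y^2=\int_{X_1}^\infty2\bar Kp$, Fubini's theorem gives

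$$EY=E\,F(T),\qquad EY^2=E\big[2\bar K(T)F(T)\big].\tag{6}$$

*The bias.* Take $\varphi(t)=\int_0^1f(\mu+u(t-\mu))\,du$. Then $(t-\mu)\varphi(t)=F(t)-F(\mu)$, so (5) reads

$$EY=F(\mu)+b\,E\big[T\varphi'(T)\big],\qquad \varphi'(t)=\int_0^1uf'(\mu+u(t-\mu))\,du,\qquad|\varphi'|\le L/2.\tag{7}$$

As $F(\mu)=F(x)+bf(x)+O(b^2)$ and $E|T-x|\to0$, Equation (2) follows once we show that

$$x\,E\big[\varphi'(T)-\tfrac12f'(x)\big]\to0 .$$

By passing to subsequences, we may assume $x\to x_0\in[0,\infty)$. If $x_0=0$, the expression is bounded in absolute value by $Lx\to0$. If $x_0>0$, then $\mu\to x_0$ and $T\to x_0$ in probability. By continuity of $f'$, $\varphi'(T)-\frac12f'(x)\to0$ in probability, and bounded convergence applies.

*The variance.* The weight $2\bar K(T)$ is uniformly distributed on $[0,2]$, so it has mean one. Applying (5) to the function $2\bar K$, whose derivative $-2p$ is bounded, we get

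$$E\big[2\bar K(T)(T-x)\big]=b-2b\int_0^\infty t\,p(t)^2\,dt=b-\frac{b\,\Gamma(2r+2)}{2^{2r+1}\Gamma^2(r+1)}=b\big(1-C_r(1+2r)\big).\tag{8}$$

Multiply Taylor's inequality $|F(T)-F(x)-f(x)(T-x)|\le\frac L2(T-x)^2$ by this weight and take expectations. By (6) and (8),

$$\Big|EY^2-F(x)-bf(x)\big(1-C_r(1+2r)\big)\Big|\le L\,E(T-x)^2\le2Lb\mu .$$

Also $0\le EY\le1$, $F(\mu)\le A\mu$ and $0\le F(\mu)-F(x)\le Ab$, so (7) gives

$$\big|(EY)^2-F(x)^2\big|\le2\,|EY-F(\mu)|+2F(\mu)\big(F(\mu)-F(x)\big)\le(L+2A^2)\,b\mu .$$

Since $n\operatorname{var}(\hat F_G(x))=EY^2-(EY)^2$, these two bounds prove (4).

*The two regions.* If $r\to k$, the right side of (4) is $O(b^2)$ and $C_r\to C_k$. This gives the second line of (3). If $r\to\infty$, the right side of (4) is $O(b)$. Stirling's formula $\Gamma(z+1)=\sqrt{2\pi z}\,(z/e)^z(1+O(1/z))$ gives $C_r=(1+O(1/r))/(2\sqrt{\pi r})$. Hence $b(1-C_r(1+2r))=-\sqrt{xb/\pi}+O(b)$, which gives the first line. ∎

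No relation between $n$ and $b$ was used beyond Assumption 2. In particular, the condition $n^{-1}b\to\infty$ printed in [7], which is incompatible with $b\to0$, can be deleted. When $x=kb$ exactly, (4) shows that the boundary remainder in (3) is $O(b^2)$.

For completeness, we derive the limit results of [7, Theorem 2]. Part a follows the Glivenko–Cantelli argument given there. Part b is stated with the centering used in [6, Proposition 4.4].

**Theorem 2.** *Let Assumptions 1-2 hold and fix $x>0$. Then, as $n\to\infty$,*

*a. $\hat F_G(x)\to F(x)$ almost surely;*

*b. $\sqrt n\,\big(\hat F_G(x)-E\hat F_G(x)\big)\to N\big(0,F(x)(1-F(x))\big)$ in distribution. If $\sqrt n\,b\to0$, then $E\hat F_G(x)$ may be replaced by $F(x)$.*

**Proof:** For part a, note that $\hat F_G(x)-E\hat F_G(x)=\int_0^\infty(F_n-F)\,p$. This tends to zero almost surely because $\sup|F_n-F|$ does, and the bias tends to zero by (2).

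For part b, write $Y-I(X_1\le x)=\int_0^\infty\big(I(X_1\le t)-I(X_1\le x)\big)p(t)\,dt$. Jensen's inequality gives

$$n\operatorname{var}\big(\hat F_G(x)-F_n(x)\big)\le E\big(Y-I(X_1\le x)\big)^2\le E|F(T)-F(x)|\le A\,E|T-x|\to0 .$$

The first claim now follows from the central limit theorem for $F_n(x)$, and the second from (2). ∎

The condition $\sqrt n\,b\to0$ is not stated in [7]. By (2), it is necessary for centering at $F(x)$ whenever $f(x)+\frac12xf'(x)\ne0$.

## Results for an exact example

The constants can be checked directly for $F(x)=1-e^{-x}$. For fixed $x$, Equation (6) and the Laplace transform of the gamma law give

$$\operatorname{bias}\big(\hat F_G(x)\big)=e^{-x}-(1+b)^{-x/b-1}=b\,e^{-x}(1-x/2)+O(b^2),$$

in agreement with (2). At the boundary point $x=b$ we have $\bar K(t)=(1+t/b)e^{-t/b}$, and so

$$n\operatorname{var}\big(\hat F_G(b)\big)=\frac{b}{2+b}+\frac{2b}{(2+b)^2}+\frac{2b}{(2+b)^3}-\big(1-(1+b)^{-2}\big)^2=\tfrac54b+O(b^2).$$

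This agrees with (3), since $F(b)(1-F(b))=b+O(b^2)$ and $1-3C_1=\frac14$. The boundary correction here is of order $b$, so a remainder $o(b)$ is needed to identify it.

## Appendix

**Lemma 1** (Stein's identity for the gamma law [8]). *Let $T$ have density $p=k_G(\cdot\,;x,b)$ and let $\mu=x+b$. If $\varphi$ and $\varphi'$ are bounded and continuous on $(0,\infty)$, then (5) holds.*

**Proof.** Differentiation gives $(t-\mu)p(t)=-b\,\big(t\,p(t)\big)'$. Multiply by $\varphi(t)$ and integrate by parts. The boundary terms vanish because $t\,p(t)\to0$ as $t\to0$ and as $t\to\infty$. ∎
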